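# Sharp Recovery Thresholds of Wasserstein–Procrustes in Aligning Anisotropic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of embeddings are commonly aligned by minimizing their squared distance over a matching and a rotation. The noise tolerance of this Wasserstein–Procrustes estimator is understood in low dimension, but its threshold in high dimension has remained open. We study it by treating the fitted rotation as a spectrally orthogonalized associative memory, which stores wrong pairs as readily as right ones. For $n$ Gaussian embeddings in dimension $d$ with $d^2\le\frac13 n\log n$, we obtain an explicit sharp threshold for exact recovery. It holds for every covariance of effective rank $\gg\log n$, with no bound on the condition number. For isotropic embeddings it holds for all $\log n\ll d=O(\sqrt{n\log n})$. When $d^2\ll n\log n$, the estimator matches an oracle that knows the rotation. We also show that quadratic assignment, which had been suggested to be optimal in high dimension, is not. It loses a constant factor on isotropic data at $d^2\asymp n\log n$, and a polynomial factor under power-law spectra. The proof extends an add-back-in argument developed for the Muon optimizer from one stored pair to linearly many.

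## 1 Introduction

Unsupervised word translation and related alignment tasks start from two point clouds $\{x_i\},\{y_j\}\subset\mathbb R^d$ that describe the same $n$ objects, in different orders and different coordinates. A standard approach [7] solves

$$\min_{f\in S_n}\ \min_{R\in O(d)}\ \sum_i\|y_{f(i)}-Rx_i\|^2 .$$

Eliminating $R$ shows that this *Wasserstein–Procrustes* (WP) estimator maximizes the nuclear norm of $G_f=\sum_i y_{f(i)}x_i^\top$. Its main competitor, the *quadratic assignment* (QAP) estimator, maximizes the Frobenius norm of the same matrix.

Wang, Wu, Xu and Yolou [14] proved that WP is optimal for $d=o(\log n)$. They listed high dimension and non-isotropic data among their open directions, and suggested that QAP may be optimal once $d\gg\log n$. To our knowledge, the threshold of WP in that regime has not been determined even for isotropic data.

The difficulty is that the rotation is refitted for every candidate matching, so it can memorize the candidate's mistakes. The matrix $G_f$ is a linear associative memory for the pairs $(x_i,y_{f(i)})$, and the fitted rotation is its polar factor. Kim, Nichani, Wu, Bietti and Lee [10] analyze this kind of object as one step of Muon. They remove a pair, add it back, and show that the response is governed by the bulk of the singular spectrum. We apply that idea to all the pairs on which a candidate disagrees with the truth.

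In the statements below, $x_i\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$, and the noise has variance $\sigma^2$ per coordinate.

**Theorem 1.1** (Informal version of Theorem 4.1). *Suppose $d^2\le\frac13n\log n$, or $\Sigma$ is isotropic and $d^2=O(n\log n)$. Then WP recovers the matching exactly if $\mu>2\sigma\sqrt{\log n}$ and fails if $\mu<2\sigma\sqrt{\log n}$, where*

$$\mu:=1-\frac{\sigma^2d^2}{4n}+\frac{2n}{\pi\sigma^2}\int_0^\infty x\Big(\frac{\sigma^2}{n}\operatorname{tr}(\Sigma+xI)^{-1}-1\Big)_+^{1/2}dx. \tag{1}$$

**Theorem 1.2** (Informal version of Theorem 4.4). *Let the eigenvalues of $\Sigma$ decay as $j^{-\alpha}$ with $\frac13<\alpha<1$, and let $d^2\le n\le\operatorname{poly}(d)$. WP tolerates noise up to $\sigma^2\sim1/(4\log n)$, while QAP already fails at $\sigma^2=\widetilde\Theta(d^{-\min\{3\alpha-1,\,1-\alpha\}})$. QAP is also strictly worse than WP on isotropic data when $d^2/(n\log n)$ has a limit in $(0,64/9]$.*

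These results have three consequences.

1. **Below the memory capacity, the rotation is free.** A $d\times d$ memory holds on the order of $d^2/\log n$ pairs [1]. When this is much smaller than $n$, WP attains the information-theoretic threshold.
2. **At the capacity scale, the cost is explicit.** The integral in (1) is nonnegative and vanishes when $\sigma^2\operatorname{tr}\Sigma^{-1}\le n$. All such covariances share one threshold, and ill-conditioning can only improve on it.
3. **Orthogonalization matters on heavy-tailed spectra.** The gradients of the WP and QAP objectives are the analogues of the Muon and SGD updates. As in [10], the unnormalized one is dominated by a few leading directions.

Section 3 defines the model. Section 4 states the results and sketches the main argument. The appendices contain full proofs.

## 2 Related Work

**Matching with an unknown rotation.** With a known rotation, the problem is Gaussian database alignment [3, 11]. The results of [14] for $d=o(\log n)$ extend to covariances with bounded condition number. In high dimension, Even, Ganassali, Maier and Massoulié [5] obtain almost exact recovery when the correlation $\rho$ tends to one. Niu, Schramm and Xu [13] show that QAP succeeds on isotropic data when $\rho^2\gtrsim\max\{\log n/d,\sqrt{\log n/n}\}$, and give an efficient algorithm for sufficiently large constant $\rho$.

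The closest work is the recent preprint [4] on information-theoretic limits under unknown geometry. It gives conditions under which the known-geometry thresholds persist, and determines the almost exact threshold across the transition to graph alignment. It also analyzes transpositions for the Haar-marginal likelihood and conjectures a curve for exact recovery. Our subject is the least-squares objective used in practice, which is nonsmooth and has its own threshold.

**Associative memory and spectral optimizers.** From [10] we take the add-back-in argument, the use of a resolution scale for the singular spectrum, and the resolvent integral for the polar map. That paper expands a stabilized polar map along one rank-one direction. We need the exact polar map and all small sets of pairs simultaneously, so we replace the expansion by a stability inequality and a symmetry argument.

**Other tools.** Treating near and far permutations separately is standard in graph matching [6, 16]. Lemma A.1 is the negative second moment argument of Tao and Vu [15]. The resolvent equations in Appendix B are a case of those in [8], which we rederive. Lemma C.2 refines the transport proof of free entropy inequalities [12].

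## 3 Setting: Embedding Alignment

**Model.** We observe

$$x_i\sim\mathcal N(0,\Sigma),\qquad y_{f^*(i)}=Q^*x_i+\sigma z_i,\qquad z_i\sim\mathcal N(0,I_d),\qquad i\in[n],$$

with all $x_i,z_i$ independent. The bijection $f^*$ is uniformly random, and $Q^*\in O(d)$ is unknown. We write $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Assumption 3.1.** *For a constant $\kappa$, as $n\to\infty$,*

$$\Sigma\succ0,\qquad \operatorname{tr}\Sigma=1,\qquad\|\Sigma\|=o(1/\log n),\qquad d^2\le\kappa\,n\log n,\qquad 0<\sigma^2\log n\le1 .$$

For $\Sigma=I/d$, the third condition says $d\gg\log n$. The last condition loses nothing, since recovery becomes impossible at a smaller noise level (Corollary 4.3). We call $d^2/(n\log n)$ the *load*.

**Estimators.** WP maximizes $\|G_f\|_*$, and QAP maximizes $\|G_f\|_F^2=\sum_{i,j}\langle x_i,x_j\rangle\langle y_{f(i)},y_{f(j)}\rangle$. Neither uses $\Sigma$ or $\sigma$. An estimator *succeeds* if $f^*$ is its unique maximizer with probability tending to one (w.h.p.). It *fails* if w.h.p. $f^*$ is not a maximizer. By invariance, we analyze both with $f^*=\mathrm{id}$, $Q^*=I$ and $\Sigma$ diagonal, and write $G=G_{\mathrm{id}}$.

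## 4 Exact Recovery

### 4.1 Recovery threshold of Wasserstein–Procrustes

Assumption 3.1 is in force throughout, $\epsilon>0$ is fixed, and $\mu$ is given by (1).

**Theorem 4.1** (recovery threshold of WP).

1. *If $\mu\le2\sigma\sqrt{\log n}-\epsilon$, then WP fails: w.h.p. a transposition increases the objective.*
2. *If $\mu\ge2\sigma\sqrt{\log n}+\epsilon$, then for some $\delta>0$, w.h.p. $f^*$ beats every other matching that differs from it in at most $\delta n$ places.*
3. *If the condition of part 2 holds and either $d^2\le\frac13n\log n$ or $\Sigma=I/d$, then WP succeeds.*

The number $\mu$ is the asymptotic overlap $\langle\operatorname{polar}(G),\Sigma\rangle$ between the fitted and true rotations. For a large class of covariances, the threshold has a closed form.

**Corollary 4.2.** *Let*

$$\sigma_\star:=\Big(\sqrt{\log n}+\sqrt{\log n+d^2/(4n)}\Big)^{-1}.$$

*In either case of Theorem 4.1(3), WP succeeds for $\sigma\le(1-\epsilon)\sigma_\star$. If $\sigma_\star^2\operatorname{tr}\Sigma^{-1}\le n$, it fails for $\sigma\ge(1+\epsilon)\sigma_\star$. For $\Sigma=I/d$, the latter hypothesis reads $d^2\le\frac{64}9n\log n$.*

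**Corollary 4.3.** *Let $d^2=o(n\log n)$. WP succeeds if $4\sigma^2\log n\le1-\epsilon$. If $4\sigma^2\log n\ge1+\epsilon$, every estimator has success probability $o(1)$, even when given $Q^*$, $\Sigma$ and $\sigma$.*

### 4.2 Suboptimality of quadratic assignment

**Theorem 4.4** (failure of QAP). *QAP fails in each of the following cases:*

1. *$\sigma^2\ge\epsilon\,(\operatorname{tr}\Sigma^2)^2/\|\Sigma\|^3$;*
2. *$\Sigma=I/d$ and $4\sigma^2\log n\,(1+\sigma^2d^2/n)\ge1+\epsilon$.*

For a power law with $\frac13<\alpha<1$, the ratio in part 1 has order $d^{\alpha-1}(\sum_{j\le d}j^{-2\alpha})^2$. Together with Corollary 4.3, this gives the polynomial gap in Theorem 1.2.

For isotropic data at load $\kappa_0\in(0,64/9]$, measure the signal strength by $1/(\sigma^2\log n)$. Then WP succeeds above $(1+\sqrt{1+\kappa_0/4})^2$, and QAP fails below $2+2\sqrt{1+\kappa_0}$. The second number is larger because $(1-\theta/4)^2>1/(1+\theta)$ for $\theta=\sigma^2d^2/n\in(0,1]$. At $\kappa_0=3$, the two values are about $5.40$ and $6$. Thus QAP does not attain the optimal threshold throughout $d\gg\log n$, which answers the question raised in [14, Section 4].

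### 4.3 Proof sketch of Theorem 4.1

Let $f$ move a set $M$ of $k$ items. Let $G_{-M}=\sum_{i\notin M}y_ix_i^\top$, with polar factor $Q_{-M}$. Collect the removed inputs as the columns of $X_M$, and add them back with arbitrary outputs $V\in\mathbb R^{d\times k}$:

$$\|G_{-M}+VX_M^\top\|_*=\|G_{-M}\|_*+\langle V,Q_{-M}X_M\rangle+\mathcal R_M(V). \tag{2}$$

This defines the *memorization term* $\mathcal R_M(V)\ge0$, the gain from refitting the rotation.

**Cancelling the memorization term (Appendices A.1–A.2).** A second-order expansion suggests that $\mathcal R_M$ has order $k\sigma^2d^2/n$. At constant load this is as large as the signal, so we cannot discard it. If $V$ is pure noise, however, permuting its columns does not change its law. We show that $\mathcal R_M$ has a small Lipschitz constant. It therefore takes nearly the same value for the right and wrong assignments.

**Comparing signal and noise (Appendix A.3).** Only the linear term remains, and $Q_{-M}$ is independent of the removed pairs. The truth gains $k\mu$ on average, against Gaussian noise of variance $2k\sigma^2$ and at most $n^k$ competitors. These balance at $\mu=2\sigma\sqrt{\log n}$.

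**Distant matchings and the overlap (Appendices A.3, B and C).** Gaussian concentration excludes distant matchings at load up to $\frac13$. For isotropic data at higher load, we use a large deviation bound for the nuclear norm. Formula (1) follows by writing the relevant resolvent trace as the length of a level set.

## 5 Conclusion

Viewing the Procrustes step as an associative memory gives the recovery threshold of WP in high dimension and separates it from quadratic assignment. Several questions remain. For anisotropic data at load above $\frac13$, we prove that the threshold is necessary and that it suffices against nearby matchings, but we do not exclude all distant ones. We do not treat $d^2\gg n\log n$. Finally, our results concern the global maximizer and give no efficient algorithm for finding it.

## References

[1] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

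[2] G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. R. Soc.*, 1857.

[3] O. E. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. AISTATS, 2019.

[4] *Matching Gaussian databases with unknown geometry: from database alignment to graph alignment.* arXiv:2612.35029, 2026.

[5] M. Even, L. Ganassali, J. Maier, L. Massoulié. Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes–Wasserstein problem. arXiv:2405.14532, 2024.

[6] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295, 2020.

[7] E. Grave, A. Joulin, Q. Berthet. Unsupervised alignment of embeddings with Wasserstein Procrustes. AISTATS, 2019.

[8] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 2007.

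[9] F. Hiai, D. Petz. Eigenvalue density of the Wishart matrix and large deviations. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 1998.

[10] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

[11] D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. SODA, 2022.

[12] M. Ledoux, I. Popescu. Mass transportation proofs of free functional inequalities, and free Poincaré inequalities. *J. Funct. Anal.*, 2009.

[13] X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

[14] H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662, 2022.

[15] T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.

[16] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*, 2022.

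## A Proof of Theorem 4.1

Put $D=\Sigma^{1/2}$, $x_i=D\xi_i$ and $\tau=\sigma/\sqrt n$. Then $\|D\|_F=1$, $\tau d\le\sqrt\kappa$ and $\log n\ll d\ll n$. Let $X,\Xi,Y,Z$ be the $d\times n$ matrices with columns $x_i,\xi_i,y_i,z_i$. The matrix $Y_{f(M)}$ has columns $y_{f(i)}$ for $i\in M$, and likewise for $X$ and $Z$. Constants $c,C$ may depend on $\kappa$.

With $S=\Xi\Xi^\top/n$, we can write

$$G=nHD,\qquad H=DS+\tau WS^{1/2}, \tag{3}$$

where $W$ is a standard Gaussian $d\times d$ matrix independent of $\Xi$. Set $Q=\operatorname{polar}(G)$ and define the convex function

$$F(b)=\mathbb E\|b\Sigma+\tau WD\|_* .$$

Appendix B shows that $F'(1)=\mu+o(1)$.

If $B$ is fixed and $\|B\|\le C$, then both $\|DBD\|_F^2$ and $\|DBD\|$ are $O(\|\Sigma\|)$. The Hanson–Wright inequality gives, for each fixed $\eta>0$,

$$\Pr\big(|x_i^\top Bx_j-\delta_{ij}\langle B,\Sigma\rangle|>\eta\big)=n^{-\omega(1)}. \tag{4}$$

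By (4), standard Gaussian norm bounds and a union bound, w.h.p. the following hold for all $i,j$ and all sets $M$ of size $k\ge1$:

$$\|S-I\|=o(1),\quad\|\xi_i\|\le2\sqrt d,\quad\langle x_i,x_j\rangle=\delta_{ij}+o(1),\quad\|\Xi_M\|^2\le L_k:=C\Big(d+k\log\frac{en}k\Big). \tag{5}$$

Whenever we condition on $X$, we assume (5).

### A.1 Stability of the polar factor

**Lemma A.1.** *Fix $\zeta\in(0,1)$. Uniformly over deterministic $A$, w.h.p. $A+W$ has at most $\zeta d$ singular values below $\zeta\sqrt d/4$.*

*Proof.* Delete $r=\lfloor\zeta d/2\rfloor$ rows. The squared distance of each remaining row from the span of the others stochastically dominates $\chi^2_{r+1}$. So w.h.p. all these squared distances exceed $r/2$. The sum of their reciprocals equals the sum of the inverse squared singular values of the submatrix, which is therefore at most $5/\zeta$. Hence the submatrix has at most $5\zeta d/16$ singular values below $\zeta\sqrt d/4$. Interlacing adds at most $r$. ∎

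For $R\in O(d)$, define $\operatorname{gap}(R)=\|G\|_*-\langle G,R\rangle$. If $R$ is a polar factor of $G+E$, then $\langle G+E,R-Q\rangle\ge0$, so

$$\operatorname{gap}(R)\le\langle E,R-Q\rangle. \tag{6}$$

**Lemma A.2** (stability). *For every $\eta>0$ there is $\lambda=\lambda(\eta,\kappa)>0$ such that w.h.p., for all $R\in O(d)$ and all $M$ of size $k$,*

$$\|(R-Q)D\|_F\le\eta+\sqrt{\frac{2\operatorname{gap}(R)}{n\lambda}},\qquad\|(R-Q)X_M\|_F\le\eta\sqrt k+\sqrt{\frac{2L_k\operatorname{gap}(R)}{n\lambda}} .$$

*Proof.* We may assume $\eta$ is small. Put $\eta'=\eta/18$, $\zeta=\eta'^2/(2\kappa)<1$ and $\lambda=\eta'\zeta/8$. Let $|G|=(G^\top G)^{1/2}$ and $\Gamma=D^{-1}|G|D^{-1}/n$. Let $P$ be the spectral projector of $\Gamma$ on $[0,\lambda]$, and let $r$ be its rank.

We have $\operatorname{gap}(R)=\frac12\|(R-Q)|G|^{1/2}\|_F^2$ and $|G|\succeq n\lambda\,D(I-P)D$. Therefore

$$\|(R-Q)D(I-P)\|_F^2\le\frac{2\operatorname{gap}(R)}{n\lambda}.$$

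Since $\|R-Q\|\le2$, it remains to show that w.h.p. $\|DP\|_F\le5\eta'$ and $\max_i\|DP\xi_i\|\le9\eta'$.

By (3), $\Gamma D^2\Gamma=H^\top H$. As $P$ commutes with $\Gamma$,

$$\|HP\|_F=\|D\Gamma P\|_F\le\lambda\|DP\|_F\le\lambda .$$

Suppose $\tau\sqrt{dr}>\eta'$, so that $r/2>\zeta d$. The last display shows that $H$ has at least $r/2$ singular values of size at most $\lambda\sqrt{2/r}\le\sqrt2\lambda\tau\sqrt d/\eta'$. Then $HS^{-1/2}/\tau=DS^{1/2}/\tau+W$ has more than $\zeta d$ singular values below $\zeta\sqrt d/4$. By Lemma A.1, this has probability $o(1)$. Thus w.h.p.

$$\|DP\|_F\le\|HP\|_F+\|D(S-I)\|_F+\tau\|WS^{1/2}\|\sqrt r\le\lambda+o(1)+3\eta'\le5\eta' .$$

For the second bound, multiply $\Xi$ and $Z$ on the right by the same independent Haar matrix in $O(n)$. This preserves their joint law and leaves $G,S,P$ unchanged. Hence $(P,S,\xi_i)$ has the law of $(P,S,\Xi u)$, where $u$ is an independent uniform unit vector.

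On the event $\{\|S\|\le2,\ \|DP\|_F\le5\eta'\}$, the function $u\mapsto\|DP\Xi u\|$ has root mean square at most $8\eta'$ and Lipschitz constant at most $\sqrt{2n\|\Sigma\|}$. By concentration on the sphere, it exceeds $9\eta'$ with probability $n^{-\omega(1)}$. A union bound over $i$ finishes the proof. ∎

### A.2 Adding back many pairs

**Proposition A.3** (memorization cancels). *For every $\eta>0$ there is $\delta>0$ such that w.h.p. the following holds. For all $M$ of size $k\le\delta n$ and all $f$ that fix every point outside $M$,*

$$\|(Q_{-M}-Q)D\|_F\le2\eta,\qquad|\mathcal R_M(Y_{f(M)})-\mathcal R_M(Y_M)|\le40\eta k .$$

*Proof.* Define

$$\mathcal K_M=\big\{V:\ \|V\|_F\le C_1\sqrt{kd},\ \ \|V\Xi_M^\top\|_F\le C_1\sqrt{kn}\big\}.$$

Given $X$, the matrix $Z_{f(M)}$ is standard Gaussian. With $t=3\sqrt{k\log n}$, Gaussian concentration gives

$$\|Z_{f(M)}\|_F\le\sqrt{kd}+t,\qquad\|Z_{f(M)}\Xi_M^\top\|_F\le2d\sqrt k+2t\sqrt n$$

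except with probability $2n^{-4k}$. There are at most $n^k$ pairs $(M,f)$. Also $\|X_{f(M)}\|_F\le2\sqrt k$, $\sigma d\le\sqrt{\kappa n}$ and $\sigma t\le3\sqrt k$. So for a large constant $C_1$, w.h.p. all the matrices $\sigma Z_{f(M)}$ and $Y_{f(M)}$ lie in $\mathcal K_M$.

Let $V\in\mathcal K_M$, and let $R$ be a polar factor of $G_{-M}+VX_M^\top$. Apply (6) with $E=(V-Y_M)\Xi_M^\top D$. The two constraints defining $\mathcal K_M$ give $\operatorname{gap}(R)\le C\min\{k\sqrt d,\sqrt{kn}\}$. Consequently,

$$\frac{\operatorname{gap}(R)}n\le C\sqrt{\frac kn},\qquad\frac{L_k\operatorname{gap}(R)}{nk}\le C\Big(\frac{d^{3/2}}n+\sqrt{\frac kn}\log\frac{en}k\Big).$$

Since $d^{3/2}=o(n)$, Lemma A.2 shows that for small $\delta$,

$$\|(R-Q)D\|_F\le2\eta,\qquad\|(R-Q)X_M\|_F\le2\eta\sqrt k .$$

Taking $V=0$ proves the first claim. The convex function $\mathcal R_M$ has subgradient $(R-Q_{-M})X_M$ at $V$. Hence w.h.p., for every $M$, it is $4\eta\sqrt k$-Lipschitz on $\mathcal K_M$.

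For a given $M$, this Lipschitz property depends only on $(X,Z_{M^c})$. Condition on a value for which it holds. Extend $\mathcal R_M$ from $\mathcal K_M$ to a function $\widetilde{\mathcal R}$ on $\mathbb R^{d\times k}$ with the same Lipschitz constant.

The conditional mean of $\widetilde{\mathcal R}(\sigma Z_{f(M)})$ does not depend on $f$. The deviation from this mean is at most $4\eta\sqrt k\,\sigma t\le12\eta k$, except with probability $2n^{-4k}$. Adding $X_{f(M)}$ to the argument changes the value by at most $8\eta k$. After a union bound over $(M,f)$, all the values $\mathcal R_M(Y_{f(M)})$ lie within $20\eta k$ of a number that does not depend on $f$. ∎

### A.3 Signal and competing matchings

**Lemma A.4.** *W.h.p., uniformly over $f$, $M$ and $b$,*

$$\Big\|\sum_{i\in M}\big(x_{f(i)}x_i^\top-\mathbf 1_{\{f(i)=i\}}\Sigma\big)\Big\|_*=o(n),\qquad\mathbb E_Z\|bn\Sigma+\sigma ZX^\top\|_*=nF(b)+o(n).$$

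*Moreover, $\|G\|_*=nF(1)+o(n)$ and $\langle Q,\Sigma\rangle=F'(1)+o(1)$ w.h.p.*

*Proof.* The first matrix is $DBD$, where the entries of $B$ are centered with variance at most $2n$. Its nuclear norm is at most $\|BD\|_F$, whose mean is at most $\sqrt{2nd}$. On $\{\|X\|_F\le2\sqrt n\}$, this nuclear norm is $4\sqrt{n\|\Sigma\|}$-Lipschitz in $\Xi$. A Lipschitz extension has median $O(\sqrt{nd})$. It exceeds its median by $8n\sqrt{\|\Sigma\|\log n}=o(n)$ with probability at most $n^{-2n}$. This suffices for a union bound over $(f,M)$.

For the second claim, $\sigma ZX^\top=n\tau WS^{1/2}D$. Replacing $S$ by $I$ changes the expectation by at most $n\tau d\,\|S^{1/2}-I\|=o(n)$.

Now let $\phi(b)=\|G/n+(b-1)\Sigma\|_*$. The first two claims and concentration in $Z$ give $\phi(b)=F(b)+o(1)$ for each fixed $b$. If $R_b$ is the corresponding polar factor, then $\langle R_b,\Sigma\rangle$ is a subgradient of $\phi$, and $\operatorname{gap}(R_b)\le2n|b-1|$ by (6).

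Fix $\eta$. By Lemma A.2, there is a constant $h>0$ such that $|\langle R_b-Q,\Sigma\rangle|\le2\eta$ for $|b-1|\le h$. So the difference quotients of $F$ on $[1-h,1]$ and $[1,1+h]$ are both within $2\eta+o(1)$ of $\langle Q,\Sigma\rangle$. They enclose $F'(1)$. ∎

**Lemma A.5** (nearby matchings). *For every small $\eta>0$ there is $\delta>0$ such that w.h.p. every $f$ moving exactly $k\le\delta n$ points satisfies*

$$\|G_f\|_*-\|G\|_*\le k\big(2\sigma\sqrt{\log n}-\mu+45\eta\big).$$

*Proof.* Let $M$ be the moved set. By (2) and Proposition A.3, the left side is at most

$$\sum_{i\in M}(x_{f(i)}-x_i)^\top Q_{-M}x_i+\sigma\sum_{i\in M}(z_{f(i)}-z_i)^\top Q_{-M}x_i+40\eta k .$$

Given $Q_{-M}$, the first sum is a quadratic form in $\Xi_M$ with mean $-k\langle Q_{-M},\Sigma\rangle$. Its matrix has operator norm at most $2\|\Sigma\|$ and squared Frobenius norm at most $4k\|\Sigma\|$. By Hanson–Wright, it exceeds its mean by $\eta k$ with probability $n^{-k\,\omega(1)}$. By Proposition A.3 and Lemma A.4, w.h.p. $\langle Q_{-M},\Sigma\rangle\ge\mu-3\eta$ for all such $M$.

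Given $(X,Z_{M^c})$, the second term is a centered Gaussian of variance $\sigma^2\sum_{i\in M}\|x_{f(i)}-x_i\|^2=(2+o(1))k\sigma^2$. It exceeds $(2+\eta)k\sigma\sqrt{\log n}$ with probability at most $n^{-(1+\eta/2)k}$. Sum these bounds over the at most $n^k$ permutations for each $k\ge2$. ∎

**Lemma A.6** (distant matchings). *W.h.p., uniformly over $f$, if $f$ has $tn$ fixed points then*

$$\tfrac1n\big(\|G_f\|_*-\|G\|_*\big)\le(1-t)\sigma\sqrt{2\log n}-\big(F(1)-F(t)\big)+o(1).$$

*Proof.* By Lemma A.4, we may replace $\|G_f\|_*$ by $\|tn\Sigma+\sigma\sum_iz_{f(i)}x_i^\top\|_*$. Let $M$ be the moved set, of size $k$. Given $(X,Z_{M^c})$, this quantity is $(1+o(1))\sigma\sqrt k$-Lipschitz in $Z_M$. Outside an event of probability $n^{-k}e^{-n}$, it exceeds its conditional mean by at most

$$(1+o(1))\,\sigma\sqrt{2k(k\log n+n)}\le k\sigma\sqrt{2\log n}+o(n).$$

The conditional mean depends on $f$ only through $M$, and it is $2\sigma\sqrt n$-Lipschitz in $Z_{M^c}$. So w.h.p., for all $2^n$ sets $M$, it lies within $O(\sigma n)=o(n)$ of its mean given $X$. That mean is $nF(t)+o(n)$. ∎

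For the converse, fix a set $J\subset[n]$ of size $\lceil n/\log n\rceil$. For $i\ne j$, put $x_{ij}=(x_i-x_j)/\sqrt2$ and $y_{ij}=(y_i-y_j)/\sqrt2$. This pair has the law of $(x_1,y_1)$, and transposing $i$ and $j$ changes $G$ to $G-2y_{ij}x_{ij}^\top$.

**Lemma A.7** (best transposition). *Let $A$ be independent of the pairs in $J$, with $\|A\|\le C$ and $v:=\|AD\|_F\ge c$ w.h.p. Then w.h.p.*

$$\min_{i\ne j\in J}y_{ij}^\top Ax_{ij}\le\langle A,\Sigma\rangle-2\sigma v\sqrt{\log n}+o(1).$$

*Proof.* By (4), uniformly on $J$, we have $x_{ij}^\top Ax_{ij}=\langle A,\Sigma\rangle+o(1)$ and $\langle Ax_i,Ax_j\rangle=v^2\delta_{ij}+o(1)$. Condition on $A$ and $X$. Consider the Gaussian field $-\langle z_i-z_j,A(x_i-x_j)\rangle$ on unordered pairs. Its increment variances are $1+o(1)$ times those of $v(e_i+e_j+\sqrt2e_{ij})$, where all the $e$'s are independent standard Gaussians.

The $\lfloor|J|^{1/2}\rfloor$ largest $e_i$ all exceed $(1-o(1))\sqrt{\log n}$. Among their pairs, the largest $e_{ij}$ is $(1-o(1))\sqrt{2\log n}$. The comparison field therefore has maximum at least $(4-o(1))v\sqrt{\log n}$. Both maxima have $O(1)$ fluctuations, so the Sudakov–Fernique inequality gives the same bound for the original field. Multiply by $\sigma/2$. ∎

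### A.4 Completing the proof

**Part 1.** By (2) and Proposition A.3, transposing $i,j$ changes the objective by $-2y_{ij}^\top Q_{-\{i,j\}}x_{ij}+o(1)$, uniformly in the pair.

For $i,j\in J$, the matrix $B=Q_{-\{i,j\}}-Q_{-J}$ is independent of pairs $i$ and $j$. For any fixed $\eta$, w.h.p. all these matrices satisfy $\|BD\|_F\le\eta$. Given such a $B$, (4) and a Gaussian tail bound yield $|x_{ij}^\top Bx_{ij}|\le2\eta$, $\|Bx_{ij}\|\le2\eta$ and then $|y_{ij}^\top Bx_{ij}|\le8\eta$, except with probability $O(n^{-4})$.

We may therefore replace $Q_{-\{i,j\}}$ by $Q_{-J}$. Lemma A.7 with $A=Q_{-J}$ has $v=1$ and $\langle A,\Sigma\rangle=\mu+o(1)$. It gives a transposition that gains at least $2\epsilon-o(1)$.

**Part 2.** Apply Lemma A.5 with $\eta<\epsilon/45$.

**Part 3.** It remains to exclude matchings with $tn$ fixed points, $t\le1-\delta$. Jensen's inequality gives $F(1)\ge1$, and $F(0)\le\tau\,\mathbb E\|W\|_F\le\tau d$. By convexity,

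$$F(1)-F(t)\ge(1-t)(1-\tau d). \tag{7}$$

Since $\mu\le1$ (Appendix B), the hypothesis forces $\sigma\sqrt{\log n}\le\frac12$. If $d^2\le\frac13n\log n$, then

$$\tau d+\sigma\sqrt{2\log n}\le\frac1{2\sqrt3}+\frac1{\sqrt2}<0.996,$$

and Lemma A.6 finishes the proof. The case $\Sigma=I/d$ is treated in Appendix C. ∎

## B Computation of the Overlap

For a probability measure $\nu$ on $[0,\infty)$ and $\theta>0$, let

$$h(x)=\theta\int\frac{d\nu(\ell)}{\ell-x},\qquad\mathcal D(\nu,\theta)=\frac\theta4-\frac2{\pi\theta}\int_0^\infty x\,(h(-x)-1)_+^{1/2}dx .$$

The integrand is at most $\sqrt{x(\theta-x)_+}$. Hence $0\le\mathcal D\le\theta/4$, and $\mathcal D$ is jointly continuous, with the weak topology on $\nu$. Formula (1) says $\mu=1-\mathcal D(\nu_n,\theta_n)$, where $\nu_n$ is the spectral distribution of $d\Sigma$ and $\theta_n=\tau^2d^2$.

**Lemma B.1.** *Let $\nu$ have finite support in $(0,\infty)$. Let $\Lambda=\operatorname{diag}(\ell_j)$ have entries in that support, with empirical law tending to $\nu$, and let $\theta_n\to\theta>0$. Then $B=\Lambda+\sqrt{\theta_n/d}\,W\Lambda^{1/2}$ satisfies*

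$$\tfrac1d\,\mathbb E\langle I-\operatorname{polar}(B),\Lambda\rangle\to\mathcal D(\nu,\theta).$$

*Proof.* Put $R=(B^\top B+w^2)^{-1}$ and $K=BR$, so that $\operatorname{polar}(B)=\frac2\pi\int_0^\infty K\,dw$. The integral over $w\le w_0$ applies $s\mapsto\frac2\pi\arctan(w_0/s)$ to the singular values. By Lemma A.1, its contribution vanishes as $d\to\infty$ and then $w_0\to0$. For large $w$ we have $\|K\|\le\|B\|/w^2$. It therefore suffices to find the limit at each fixed $w>0$.

Apply Gaussian integration by parts to the diagonal entries of $K=BR$ and $B^\top K=I-w^2R$, using

$$\frac{\partial R_{lj}}{\partial B_{jl}}=-R_{ll}K_{jj}-K_{jl}R_{lj},\qquad\sum_i\frac{\partial K_{ij}}{\partial B_{ij}}=w^2R_{jj}\operatorname{tr}R-\sum_iK_{ij}^2 .$$

The last term in each identity contributes $O(1/d)$. Normalized traces have vanishing variance by the Gaussian Poincaré inequality. Along a subsequence, let $\frac\theta d\mathbb E\operatorname{tr}(\Lambda R)\to p$ and $\frac\theta d\mathbb E\operatorname{tr}R\to q$. Uniformly in $j$, we obtain

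$$(1+p)\,\mathbb EK_{jj}=\ell_j\,\mathbb ER_{jj}+o(1),\qquad1=w^2(1+q\ell_j)\,\mathbb ER_{jj}+\ell_j\,\mathbb EK_{jj}+o(1).$$

Define $\Delta(x)=x^2+w^2(1+p)(1+qx)$. Solving these equations gives $\mathbb EK_{jj}=\ell_j/\Delta(\ell_j)+o(1)$ and

$$p=\theta(1+p)\int\frac{\ell\,d\nu}{\Delta(\ell)},\qquad q=\theta(1+p)\int\frac{d\nu}{\Delta(\ell)}. \tag{8}$$

Combine (8) with the identity $\ell^2\Delta(x)-x^2\Delta(\ell)=w^2(1+p)(\ell-x)(\ell+x+q\ell x)$. The result is

$$x^2(h(x)-1)-w^2=\Delta(x)\,(\psi(x)-1),\qquad\psi(x):=\theta\int\frac{\ell^2\,d\nu}{\Delta(\ell)(\ell-x)} .$$

For $x>0$ we have $\Delta(x)>0$. For $x\le0$ we have $\psi(x)\le p/(1+p)<1$. Boole's lemma [2] states that, for positive weights $a_j$, the set $\{x\in\mathbb R:\sum_ja_j/(\ell_j-x)>1\}$ has length $\sum_ja_j$. Hence

$$\theta\lim\tfrac1d\,\mathbb E\langle K,\Lambda\rangle=\theta\int\frac{\ell^2d\nu}{\Delta(\ell)}=\operatorname{Leb}\{x>0:\ x^2(h(x)-1)>w^2\}.$$

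The right side does not depend on the subsequence. Integrating in $w$ yields

$$\tfrac1d\,\mathbb E\langle\operatorname{polar}(B),\Lambda\rangle\to\frac2{\pi\theta}\int_0^\infty x\,(h(x)-1)_+^{1/2}dx. \tag{9}$$

Finally, $1-\sqrt{1-h(z)}$ maps the upper half-plane to itself, vanishes at infinity, and has only integrable singularities on the real line. Stieltjes inversion gives

$$1-\sqrt{1-h(z)}=\frac1\pi\int_{\mathbb R}\frac{(h(x)-1)_+^{1/2}}{x-z}\,dx .$$

Comparing coefficients of $z^{-2}$ shows that $\frac2{\pi\theta}\int_{\mathbb R}x\,(h(x)-1)_+^{1/2}dx=\int\ell\,d\nu-\theta/4$. Subtract the part over $x<0$ and use (9). ∎

**Proposition B.2.** *If $d\to\infty$, $\operatorname{tr}\Sigma=1$ and $\tau d=O(1)$, then $F'(1)=\mu+o(1)$.*

*Proof.* For any positive diagonal $D$, define

$$\mathcal E_D(b)=\mathbb E\max_{R\in O(d)}\Big[\tau\langle W,(R-I)D\rangle-\tfrac b2\|(R-I)D\|_F^2\Big]=\mathbb E\|bD^2+\tau WD\|_*-b\operatorname{tr}D^2 .$$

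At $b=1$, the maximizer satisfies $\|(R-I)D\|_F\le2\tau\|W\|_F$. Thus $0\le1-F'(1)\le2\theta_n$, which settles the case $\theta_n\to0$. Otherwise, pass to a subsequence with $\theta_n\to\theta>0$ and $\nu_n\to\nu$. The limit $\nu$ has finite mean. We reduce to Lemma B.1, working with $b\in[\frac12,2]$.

Given $\eta>0$, choose a large $L$, not an atom of $\nu$, with $L\,\nu((L,\infty))\le\eta$. Let $D'=\min\{D,\sqrt{L/d}\}$, and let $\mathcal I$ index the entries that change. The linear terms for $D$ and $D'$ differ by at most $2\tau\|W_{\mathcal I}\|_F$, and $D$ has the larger penalty. Hence $\mathcal E_D\le\mathcal E_{D'}+C\sqrt\eta$.

Conversely, any $R'\in O(d)$ can be changed by a matrix of rank at most $2|\mathcal I|$ into some $R\in O(d)$ that fixes the coordinate vectors in $\mathcal I$. Then $(R-I)D=(R-I)D'$ and $\|(R-R')D'\|_F^2\le8|\mathcal I|L/d\le9\eta$. Hence $\mathcal E_{D'}\le\mathcal E_D+C\sqrt\eta$.

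Now round the entries of $\sqrt d\,D'$ up to a fine finite grid whose squares avoid the atoms of $\nu$. This changes $\mathcal E_{D'}$ by at most $C\eta$. Lemma B.1, with $\theta/b^2$ in place of $\theta$, gives the limit of $-\mathcal E'(b)$ for the rounded matrix. Integrate in $b$ and remove the truncation and rounding, using continuity of $\mathcal D$:

$$\mathcal E_D(b_1)-\mathcal E_D(b_2)\to\int_{b_1}^{b_2}\mathcal D(\nu,\theta/b^2)\,db .$$

Since $\mathcal E_D$ is convex, $1-F'(1)=-\mathcal E_D'(1)\to\mathcal D(\nu,\theta)$. ∎

## C Isotropic Embeddings at High Load

Let $\Sigma=I/d$. In this appendix, $\bar W,\bar W_1,\bar W_2$ have independent $\mathcal N(0,1/d)$ entries. We write $\mathsf N(\cdot)=\|\cdot\|_*/d$ and $c_0=8/(3\pi)$. By (9) with $\nu=\delta_1$ and $\theta=\beta^{-2}$, and by the quarter-circle law,

$$\mathbb E\,\mathsf N(\beta I+\bar W)\to N(\beta):=c_0+\int_0^\beta m,\qquad m(\beta)=\frac{4\beta}\pi\int_0^1(1-u^2)(1-\beta^2u^2)_+^{1/2}du .$$

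Put $g=g(\beta)=\beta m(\beta)/2$. Note that $m(\beta)\le c_0\beta$ for all $\beta$.

For $\beta\ge1$, Lemma B.1 gives $m=1-1/(4\beta^2)$. Since $\beta\le N(\beta)\le\sqrt{1+\beta^2}$, it follows that

$$N(\beta)=\beta+\frac1{4\beta}=\sqrt{1+4g^2},\qquad g\ge\tfrac38\qquad(\beta\ge1). \tag{10}$$

For $\beta\le1$, expanding the square root gives $m=c_0\beta-\frac{c_0}{10}\beta^3-\cdots$, with all later coefficients negative. So $m$ is concave on $[0,1]$, and termwise integration gives

$$N(\beta)-c_0\ge g+\frac{c_0\beta^4}{40}\ge g+\frac{g^2}{10c_0},\qquad g\le\tfrac38\qquad(\beta\le1). \tag{11}$$

### C.1 Two large deviation bounds

**Lemma C.1.** *Let $\Psi\ge0$ be a function on matrices that is invariant under left multiplication by $O(d)$. For every $\eta>0$ there is $c>0$ such that, uniformly in $u\in[0,1]$, with probability $1-O(e^{-cd^2})$,*

$$\Psi(\sqrt u\,I+\bar W)\le e^{(u^2/4+\eta)d^2}\,\mathbb E\Psi(\bar W).$$

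*Proof.* By invariance we may replace $I$ by a Haar matrix $O$. Let $P_1,\widetilde P,P_0$ be the laws of $\sqrt uO+\bar W$, $\sqrt{1+u}\,\bar W$ and $\bar W$. Concentration of the Frobenius norm shows that, with $P_1$-probability $1-O(e^{-cd^2})$,

$$\log\frac{d\widetilde P}{dP_0}\le\frac{d^2}2\big(u-\log(1+u)\big)+\frac{\eta d^2}3 .$$

With $r=u/(1+u)$, a Gaussian integral gives

$$\mathbb E_{P_1}\frac{dP_1}{d\widetilde P}=(1-r^2)^{-d^2/2}\,\mathbb E\exp\frac{rd\operatorname{tr}O-r^2d^2}{1-r^2}.$$

The odd moments of $\operatorname{tr}O$ vanish. Its $2j$-th moment is the dimension of the $O(d)$-invariants in $(\mathbb R^d)^{\otimes2j}$, and these are spanned by the $(2j-1)!!$ pairings. Thus $\mathbb Ee^{a\operatorname{tr}O}\le e^{a^2/2}$. Using $-\log(1-r^2)\le r^2/(1-r^2)$, the logarithm of the last display is at most $d^2u^4/(2(1+2u)^2)$. Moreover,

$$\frac{u^2}2-u+\log(1+u)\ge\frac{u^3}{3(1+u)}\ge\frac{u^4}{(1+2u)^2}.$$

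By Markov's inequality, $\log(dP_1/dP_0)\le(u^2/4+2\eta/3)d^2$ with $P_1$-probability $1-O(e^{-cd^2})$. Apply Markov's inequality once more, to $\Psi$ restricted to this event. ∎

**Lemma C.2.** *For every $\beta>0$, $\Pr\big(\mathsf N(\bar W)\ge N(\beta)\big)\le\exp\big(-(g(\beta)^2-o(1))d^2\big)$.*

*Proof.* By [9], the empirical singular value law of $\bar W$ satisfies a large deviation principle in the weak topology at speed $d^2$. Its rate function is

$$\mathcal J(\nu)=\tfrac12\int a^2d\nu-\tfrac12\iint\log|a^2-a'^2|\,d\nu\,d\nu-\text{const},$$

which vanishes at the quarter-circle law $\frac1\pi\sqrt{4-a^2}\,da$ on $[0,2]$. The mean of $\nu$ is continuous on each closed set $\{\int a^2d\nu\le L\}$. The complement has arbitrarily large exponential cost as $L$ grows. It therefore suffices to show that $\mathcal J(\nu)<g^2$ forces the mean to be below $N(\beta)$.

*A lower bound on the rate.* Let $a,a'$ be independent quarter-circle variables, and write $\nu$ as the law of $T(a)$ with $T$ nondecreasing. Define $\chi(a)=2\,\mathbb E_{a'}(a+a')^{-1}-a$. Substituting $a=2\operatorname{sech}s$, the density becomes $\frac4\pi\tanh^2s\operatorname{sech}s$ on $s>0$, and direct integration gives $\chi=\frac4\pi(s\tanh s-1)$. Consequently,

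$$\mathbb Ea=\mathbb E\chi=c_0,\qquad\mathbb Ea^2=1,\qquad\mathbb E[a\chi]=0,\qquad\mathbb E\chi^2=3 .$$

Here $\mathbb E[a\chi]=0$ follows by exchanging $a$ and $a'$. The other moments of $\chi$ use

$$\int_0^\infty s^j\tanh^{j+2}s\,\operatorname{sech}s\,ds=\frac\pi4,\quad\frac{5\pi}{12},\quad\frac{3\pi^3}{64}+\frac{7\pi}{12}\qquad(j=0,1,2).$$

Let $x=\mathbb E[aT]$ and $y=\mathbb E[\chi T]$, and let $z$ be the $L^2$ norm of the part of $T$ orthogonal to $a$ and $\chi$. Then

$$\mathbb E\frac{T(a)+T(a')}{a+a'}=x+y,\qquad\mathbb E\frac{T(a)-T(a')}{a-a'}=x-y .$$

The first identity is the definition of $\chi$. The two left sides average to $x$ because the semicircle law has Hilbert transform $a/2$, applied to the odd extension of $T$. Jensen's inequality now gives

$$2\mathcal J(\nu)\ge x^2+\tfrac{y^2}3+z^2-1-\log(x^2-y^2)\ge(x^2-1-2\log x)+\big(\tfrac13+\tfrac1{x^2}\big)y^2+z^2 .$$

Decomposing the constant function in the same way, with $u=(x-1)_+$,

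$$\mathbb ET-c_0\le c_0u+\tfrac{c_0}3y+\sqrt{1-\tfrac43c_0^2}\;z .$$

Also $\frac12(x^2-1)-\log x\ge\int_0^uv\big(1+\frac1{1+v}\big)dv\ge u^2/(1+u/3)$, by Jensen's inequality. Thus $u^2\le g^2(1+u/3)$. Cauchy–Schwarz gives $(\mathbb ET-c_0)_+^2\le B\,\mathcal J(\nu)$, where

$$B=c_0^2\Big(1+\frac u3\Big)+\frac{2c_0^2x^2}{3(x^2+3)}+2-\frac83c_0^2\le2-\frac32c_0^2+\frac7{12}c_0^2u\le0.9193+0.4203u .$$

Using only $2\mathcal J\ge u^2+y^2/3+z^2$, we may instead take $B=2$.

*Comparison with $N(\beta)$.* We need $B\le\varrho^2$, where $\varrho=(N(\beta)-c_0)/g$. If $g\le3/8$, then $u\le1.0645g$, and (11) gives

$$B\le0.9193+0.4475g<1+0.2356g\le\varrho^2 .$$

For $g\ge3/8$, (10) gives $d\varrho/dg=(c_0-1/N)/g^2>0$. It is enough to check the following ranges.

| Range of $g$ | $u\le$ | $B\le$ | $\varrho^2\ge$ |
|---|---|---|---|
| $[0.375,\,0.48]$ | 0.520 | 1.138 | 1.144 |
| $[0.48,\,0.7]$ | 0.787 | 1.251 | 1.253 |
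| $[0.7,\,1.2]$ | 1.464 | 1.535 | 1.550 |
| $[1.2,\,\infty)$ | not needed | 2 | 2.129 |

This proves the lemma. ∎

### C.2 Proof of Theorem 4.1(3) for isotropic embeddings

Pass to a subsequence on which $\beta_n=1/(\tau d)$ converges. If $\beta_n\to\infty$, then (7) and Lemma A.6 suffice. Otherwise we may assume $\beta_n\to\beta\in(0,\infty)$ and $n\log n/d^2\to\gamma>0$. The hypothesis becomes $\gamma<g^2$. Also $\beta_nF(t)\to N(t\beta)$ uniformly on $[0,1]$.

Set $t_0=\frac9{16}\min\{1,\beta^{-2}\}$. Since $m(\beta)\ge\frac34\min\{1,\beta\}$, we have $t_0\beta^2\le m(\beta)^2$. We split according to the fraction $t$ of fixed points.

**Case $t_0\le t\le1-\delta$.** By Lemma A.6 and convexity of $N$, it suffices to show $N(\beta)-N(t_0\beta)\ge\sqrt2(1-t_0)g$.

For $\beta\le1$, concavity of $m$ bounds the left side below by $(1-t_0^2)g$, and $1+t_0>\sqrt2$. For $\beta=1+v\ge1$, use (10) and $N(b)\le c_0(1+b^2/2)$. The difference of the two sides is then at least

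$$0.29\beta-0.85+\frac{0.82}\beta-\frac{0.235}{\beta^2}=\frac{0.025-0.01v+0.02v^2+0.29v^3}{\beta^2}>0 .$$

**Case $t<t_0$.** Condition on $\Xi$. Let $M$ be the moved set and $S_M=\Xi_M\Xi_M^\top/n$. Enlarging the probability space if necessary, write

$$\frac1{\sqrt{nd}}\sum_iz_{f(i)}\xi_i^\top=\bar W_1S_{M^c}^{1/2}+\bar W_2S_M^{1/2}.$$

Here $\bar W_1$ depends on $f$ only through $M$, and for each $f$ it is independent of $\bar W_2$.

Lemma A.4 gives $\|S_M^{1/2}-\sqrt{1-t}\,I\|_F^2\le\|S_M-(1-t)I\|_*=o(d)$ uniformly in $M$, and likewise for $M^c$. Since $d^2\asymp n\log n$, a union bound gives $\|\bar W_1\|_F,\|\bar W_2\|_F\le C\sqrt d$ for all $f$. Therefore w.h.p., uniformly in $f$,

$$\tfrac{\beta_n}n\|G_f\|_*=\mathsf N\big(\sqrt t\,U_M+\sqrt{1-t}\,\bar W_2\big)+o(1),\qquad U_M=\sqrt t\,\beta I+\bar W_1 .$$

Fix $\eta>0$ and choose $\beta'<\beta$ with $g(\beta')^2>g^2-\eta$. Define

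$$\Psi_t(U)=\Pr\big(\mathsf N(\sqrt t\,U+\sqrt{1-t}\,\bar W_2)\ge N(\beta')\big).$$

Lemma C.2 gives $\mathbb E\Psi_t(\bar W)\le e^{-(g^2-\eta)d^2}$. Apply Lemma C.1 with $u=t\beta^2$, noting that $u^2/4\le tg^2$ and $2^n=e^{o(d^2)}$. W.h.p., for all $M$ in this case,

$$\Psi_t(U_M)\le\exp\big(-((1-t)g^2-2\eta)d^2\big).$$

At most $\exp\big(((1-t)\gamma+o(1))d^2\big)$ permutations have $tn$ fixed points. Since $\gamma<g^2$, a union bound applies for small $\eta$. W.h.p. all these permutations have normalized objective at most $N(\beta')+o(1)$, while the true matching attains $N(\beta)+o(1)$. ∎

## D Proofs for the Corollaries and QAP

**Proof of Corollary 4.2.** The number $\sigma_\star$ solves $1-\sigma^2d^2/(4n)=2\sigma\sqrt{\log n}$, and $\sigma_\star\sqrt{\log n}\asymp1$. Success follows from $\mu\ge1-\sigma^2d^2/(4n)$.

Under the trace condition, equality holds at $\sigma_\star$. By homogeneity and convexity of $F$, the derivative $F'(1)$ is nonincreasing in $\sigma$. Hence $\mu\le2\sigma_\star\sqrt{\log n}+o(1)$ for $\sigma\ge\sigma_\star$, and Theorem 4.1(1) applies. ∎

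**Proof of Corollary 4.3.** Success follows from Corollary 4.2. Given $Q^*=I$, the maximum a posteriori matching maximizes $\sum_i\langle y_{f(i)},x_i\rangle$. Lemma A.7 with $A=I$ shows that w.h.p. a transposition beats the truth. No estimator has a larger success probability than this one. ∎

**Proof of Theorem 4.4.** Transposing $i,j$ changes the QAP objective by exactly

$$-4\,y_{ij}^\top\big(G-y_{ij}x_{ij}^\top\big)x_{ij}. \tag{12}$$

The matrix in parentheses is a sum over $n-1$ independent pairs from the model, one of which is $(x_i+x_j,\,y_i+y_j)/\sqrt2$. All of them are independent of $(x_{ij},y_{ij})$.

*Part 1.* Put $\omega=\operatorname{tr}\Sigma^2\ge1/d$ and assume $\Sigma_{11}=\|\Sigma\|$. Fix $L$ disjoint transpositions with union $M$, and let $A=G_{-M}/(n\omega)$. Two independent pairs satisfy $\mathbb E|\langle y,y'\rangle\langle x',x\rangle|\le2\sqrt{d\omega}=o(n\omega)$. So for each transposition, (12) equals $-4n\omega(y^\top Ax+o(1))$ w.h.p., where $(x,y)$ is its difference pair. These $L$ pairs are independent of one another and of $A$.

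As in (3), $A=(DS'D+\tau WS'^{1/2}D)/\omega$ with $\|S'-I\|=o(1)$. The first part of $DAD$ has nuclear norm at most $2$. The trace and Frobenius norm of the second part have second moments $O(\tau^2/\omega)=o(1)$. Also $\tau^2=o(\|\Sigma\|)$. Thus w.h.p.

$$\mathbb E\big[\,|x^\top Ax|\ \big|\ A\big]\le3,\qquad A_{11}\ge\frac{\|\Sigma\|}{2\omega}.$$

Given such an $A$, the first coordinate of $\sigma Ax$ is Gaussian with variance at least $\sigma^2\|\Sigma\|^3/(4\omega^2)\ge\epsilon/4$. With conditional probability at least $\frac12$, both $|x^\top Ax|\le12$ and $\sigma\|Ax\|\ge c\sqrt\epsilon$ hold. Hence $y^\top Ax=x^\top Ax+\sigma z^\top Ax\le-1$ with conditional probability at least some $p(\epsilon)>0$. The truth is therefore a maximizer with probability at most $(1-p(\epsilon))^L+o(1)$, and $L$ is arbitrary.

*Part 2.* Let $A=\frac dnG_{-J}$. By (3), w.h.p.

$$\|A\|\le C,\qquad\langle A,\Sigma\rangle=1+o(1),\qquad\|AD\|_F^2=1+\tau^2d^2+o(1).$$

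For $i,j\in J$, the matrix $\frac dn(G-y_{ij}x_{ij}^\top)-A$ involves $|J|-1=o(n)$ pairs independent of $(x_{ij},y_{ij})$. By (3), its operator norm is $o(1)$ with probability $1-e^{-cd}$. As in Appendix A.4, its contribution to the bilinear form is uniformly $o(1)$. Lemma A.7 gives a pair with

$$y_{ij}^\top Ax_{ij}\le1-2\sigma\sqrt{(1+\tau^2d^2)\log n}+o(1).$$

Under the hypothesis, the right side is negative and bounded away from zero. So (12) is positive for that pair. ∎
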